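# Stochastic Gradient Descent: Universal Consistency with One Trainable Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that stochastic gradient descent (SGD) can be universally consistent on a model with one trainable parameter. The model is an explicit formula with $O(d)$ operations, where $d$ is the input dimension, and it is continuous and piecewise linear in the parameter. We first prove that, for a suitable value of one frozen constant, online SGD with the square loss and a constant step size reproduces a prescribed learning rule over an infinite horizon, up to exponentially small rounding errors. Consequently, one fixed model with a Gaussian initialization converges almost surely to the regression function under every distribution with a square-integrable response. A second value of the constant gives the optimal nonparametric rates without knowledge of the smoothness. For Boolean data, a variant is exact and uses only $d+5$ bits per example. Finally, we construct a real-analytic variant that succeeds with high probability, and we prove that no twice continuously differentiable one-parameter model succeeds almost surely from a Gaussian initialization. All results assume exact arithmetic.

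## 1 Introduction

A regression method is universally consistent if its risk tends to the Bayes risk under every data distribution. Models trained by gradient methods are known to have this property when their number of parameters grows with the sample size. Approximation theory does not force such growth, since there are formulas of fixed size that approximate every continuous function. The parameters of those formulas, however, come from explicit encodings or number-theoretic arguments and not from training.

Yarotsky (2024) asked whether models with few parameters can learn high-dimensional targets by gradient descent. He gave a positive answer for gradient flow on the exact risk, with a model tailored to a known input distribution and to a prior on a finite-dimensional space of targets. To our knowledge, the statistical form of the question has remained open:

> Is there a model with a fixed finite number of trainable parameters on which SGD is universally consistent?

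We prove that there is, and that one parameter suffices.

### 1.1 Main Results

An *example* is a pair $z=(x,y)\in[0,1]^d\times\mathbb R$. Given a model $\Phi(w,x)$ with $w\in\mathbb R$ and examples $z_1,z_2,\dots$, online SGD on the square loss is the recursion
$$
w_t=w_{t-1}+\big(y_t-\Phi(w_{t-1},x_t)\big)\,\partial_w\Phi(w_{t-1},x_t). \tag{1}
$$
The derivative is set to zero where it does not exist. Taking the step size to be $1$ loses nothing: step size $\eta$ on the model $\Phi(w/\sqrt\eta,x)$ gives the same recursion for $w/\sqrt\eta$.

Fix an integer $M\ge10d$. A *cell* is a pair $(n,k)$ with $n\in\mathbb Z$ and $k\in\{0,\dots,N\}^d$, where
$$
m=M+2n^2+n,\qquad N=m^8,\qquad c=(N+1)^{d+1}+\sum_{i=1}^dk_i(N+1)^{i-1},\qquad s=2^{c^2}. \tag{2}
$$
Write $\{u\}=u-\lfloor u\rfloor$. For a constant $a\in[0,1]$, our model is
$$
\Phi_a(w,x)=4m\big(\{as\}-\tfrac12\big)\min\big(1,\,N\{w\},\,N-N\{w\}\big)+\frac1N\min\big(\{Nsw\},\,(N-1)(1-\{Nsw\})\big), \tag{3}
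$$
where (2) is evaluated at $n=\lfloor w\rfloor$ and $k_i=\lfloor Nx_i\rfloor$. Both terms tend to zero as $w$ approaches an integer, so $\Phi_a$ is continuous and piecewise linear in $w$. It is computed by a network of $O(d)$ neurons with activations floor, ReLU, $u^2$, $1/u$, and $2^u$. Only $w$ is trained.

A *learning rule* $A$ assigns a function $A(h):[0,1]^d\to\mathbb R$ to each finite list $h$ of examples. We call $A$ *$M$-bounded* if, for every list of length $t$, the function $A(h)$ is bounded by $M^{t+1}$ and is $M^{t+1}$-Lipschitz. Its dependence on $h$ may be arbitrary.

**Theorem 1.** *For every $M$-bounded rule $A$, there is $a\in[0,1]$ such that SGD on $\Phi_a$ has the following properties for every sequence of examples $(z_t)$.*

*(i) Suppose $|y_t|\le M^t$ for all $t$. For every $w_0$ in a subset of $(0,1)$ of measure at least $1-1/M$, there are examples $\hat z_t$ with $|\hat z_t-z_t|\le M^{-t}$ such that*
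$$
\big\|\Phi_a(w_t,\cdot)-A(\hat z_1,\dots,\hat z_t)\big\|_\infty\le M^{-t}\quad\text{for all }t\ge0.
$$

*(ii) Suppose $|y_t|\le M^t$ for all large $t$. For almost every $w_0\in\mathbb R$, there are a time $\tau$, a finite list $h$, and examples $\hat z_t$ with $|\hat z_t-z_t|\le M^{-t}$ such that*
$$
\big\|\Phi_a(w_t,\cdot)-A(h,\hat z_{\tau+1},\dots,\hat z_t)\big\|_\infty\le M^{-t}\quad\text{for all }t\ge\tau.
$$

**Remark.** The constant $a$ depends only on $d$, $M$, and $A$. It is chosen before the data, their distribution, and the number of steps.

Now let the examples be independent copies of $(X,Y)$. Let $\nu$ be the law of $X$ and $f(x)=\mathbb E[Y\mid X=x]$. In the next two corollaries, $M=10d$, and $w_0$ is independent of the data and has an arbitrary Lebesgue density.

**Corollary 2.** *There is $a$, depending only on $d$, such that for every distribution with $\mathbb EY^2<\infty$,*
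$$
\|\Phi_a(w_t,\cdot)-f\|_{L^2(\nu)}\to0\quad\text{almost surely.}
$$

This is strong universal consistency, and it answers the question above. Inputs in $\mathbb R^d$ are covered by first applying the logistic function to each coordinate. Using one parameter also costs nothing in the rate of convergence.

**Corollary 3.** *There is $a$, depending only on $d$, with the following property. If $Y\in[0,1]$ and $f:[0,1]^d\to[0,1]$ is Hölder smooth of some rational order $\beta>0$, then*
$$
\|\Phi_a(w_t,\cdot)-f\|^2_{L^2(\nu)}=O\big(t^{-2\beta/(2\beta+d)}\big)\quad\text{almost surely.}
$$

The exponent is the minimax one (Stone, 1982).

For Boolean examples $(x,y)\in\{0,1\}^d\times\{0,1\}$, a simpler model needs neither rounding nor a random initialization. Let $R=2^{d+5}$, $b(x)=\sum_ix_i2^{i-1}$, $n=\lfloor w+\frac12\rfloor$, and $j=2^d(2n^2+n)+b(x)+1$. Define
$$
\Psi_a(w,x)=\Big(\frac14+\frac{\lfloor2^ja\rfloor-2\lfloor2^{j-1}a\rfloor}2\Big)\cos^2(\pi w)+\frac2\pi\big(3b(x)+1\big)R^{\lceil\log_R(2|n|+1)\rceil}\sin(2\pi w).
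$$
This model is also continuous in $w$.

**Theorem 4.** *Let $A$ map finite lists of Boolean examples to Boolean functions on $\{0,1\}^d$. There is $a\in[0,1]$ such that SGD on $\Psi_a$ with $w_0=0$ satisfies*
$$
\Psi_a(w_t,x)=\tfrac14+\tfrac12A(z_1,\dots,z_t)(x)
$$
*for every Boolean data sequence, every $t$, and every $x\in\{0,1\}^d$. Each $w_t$ is an integer with $|w_t|<2^{(d+5)t-1}$.*

Smooth models are treated in Section 3.

### 1.2 Related Work

Universal consistency was first established by Stone (1977); see Györfi et al. (2002) for the general theory. Lugosi and Zeger (1995) proved it for empirical risk minimization over growing networks. Drews and Kohler (2022) proved it for networks trained by gradient descent, with many more parameters than examples. Online kernel methods, such as that of Tarrès and Yao (2014), add a coefficient at each step. In all these results, the number of fitted parameters tends to infinity.

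The closest work on few parameters is that of Yarotsky (2024). Given a prior on a finite-dimensional Hilbert space, his Theorem 6 constructs a smooth two-parameter model whose gradient flow learns the target with probability close to one. His Proposition 2 shows that a one-parameter flow learns only a null set of targets, already in dimension two. Corollary 2 uses only samples, needs no prior or knowledge of $\nu$, and covers all of $L^2(\nu)$. It avoids the one-parameter obstruction because SGD takes discrete steps.

The closest work on reproducing learning rules is that of Abbe and Sandon (2020) and Abbe et al. (2021). They simulate polynomial-time learning algorithms by SGD on specially designed networks of polynomial size. The idea of making gradient steps write the examples into the weights comes from these papers. Related encodings appear in lower bounds for stochastic convex optimization (Schliserman et al., 2025). Those simulations have a prescribed horizon, and their number of parameters grows with it. Ours has one parameter, a fixed size, and no horizon. In exchange, it uses unbounded gradients and precision, whereas theirs tolerate limited precision.

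Universal approximation at fixed size is due to Maiorov and Pinkus (1999), with explicit activations given by Yarotsky (2021) and Shen et al. (2022). The first term of (3) uses a known technique from this literature: a step function computes an index, and a periodic function reads the corresponding value from a single real number (Piantadosi, 2018; Shen et al., 2021, 2022). That small, fast oscillations make gradient descent behave randomly was studied by Kong and Tao (2020). Our estimates of this effect use the classical method of full intervals and bounded distortion for expanding maps (Rényi, 1957).

### 1.3 Computability

If $A$ computes rational values from rational data and inputs, then our construction computes the binary digits of $a$. This is the case in Corollary 2.

Some use of unbounded memory is unavoidable, since a parameter with finitely many possible values represents only finitely many predictors. In Theorem 4, the parameter takes four more bits per example than the data themselves. In Theorem 1, it grows at least like a tower of exponentials whose height is the number of steps. That theorem determines how many real parameters SGD needs, but it does not give a practical algorithm.

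Section 2 explains the argument and states the auxiliary results. Section 3 deals with smooth models. Section 4 derives the main results from the auxiliary ones, which are proved in Sections 5 and 6.

## 2 Notations and Proof Ideas

### 2.1 Notations

- For vectors, $|\cdot|$ is the maximum norm. Lebesgue measure is denoted by $\lambda$, and $\langle u\rangle$ is the distance from $u$ to $\mathbb Z$.
- The letters $m,N,c,s$ refer to (2) for the cell under discussion. We write $m(n)$ when $n$ varies.
- For a fixed example $(x,y)$, we write $r(w)=y-\Phi(w,x)$ and $F(w)=w+r(w)\Phi'(w,x)$. Primes on functions denote derivatives in $w$.

The map $n\mapsto2n^2+n$ is injective on $\mathbb Z$, and $(N+1)^{d+1}\le c<(N+2)^{d+1}$. Hence $c$ determines the cell $(n,k)$. Since $c>N^2$, we also have the following bounds, which we use without comment:
$$
|n|+10\le m,\qquad N^4\le2^c,\qquad N^8\le 2^{2c}\le s.
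$$

### 2.2 Key Ideas of Proving Theorem 1

An SGD step adds the product of a residual and a slope. The residual is an unknown real number, so a large step overwrites the digits of the old parameter. A consistent model must also drive the residual to zero on noiseless data. Three ideas address these difficulties.

- **The order of magnitude stores the past.** On most of a cell, the slope is $s$. The slopes of different cells are so far apart that the new parameter, which is close to $rs$, identifies $s$. It therefore identifies the previous integer part $n$ and the rounded input $k/N$.
- **The leading digits store the label.** Once $s$ is known, the new parameter gives $r$, and hence $y$, to high accuracy.
- **The initialization keeps residuals away from zero.** Decoding fails if $r$ is extremely small. The sawtooth in (3) moves the prediction through a range of about $1/N$, so $|r|<N^{-2}$ on only a fraction $O(1/N)$ of each tooth. The SGD map stretches each tooth over a long interval, which makes the same estimate available at the next step.

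The formula does not have to carry out this decoding. We decode all integers in advance and store the resulting predictions in $a$.

**Proposition 5.** *Let $A$ be $M$-bounded. There are lists $h(n)$, $n\in\mathbb Z$, and a number $a\in[0,1]$ with the following properties, where $g(n,k)=A(h(n))(k/N)$.*

1. *The list $h(0)$ is empty. Each $A(h(n))$ is bounded by $m(n)$ and is $m(n)$-Lipschitz.*
2. *If $(n,k)$ is a cell and $2^{-c}s<|n'|\le2^cs$, then $h(n')$ is $h(n)$ followed by $\big(k/N,\ g(n,k)+n'/s\big)$.*
3. *For every cell, $\{as\}\in[\frac18,\frac78]$ and $\big|4m(\{as\}-\frac12)-g(n,k)\big|\le1/N$.*

Fix these objects. An open interval $J\subseteq[n+\frac1N,n+1-\frac1N]$ is *regular* for a model $\Phi$ and an input $x$ if there is a cell $(n,k)$ such that $|k/N-x|\le1/N$, $\lambda(J)\ge1/(2Ns)$, and $\Phi(\cdot,x)$ is $C^2$ on $J$ with
$$
|\Phi-g(n,k)|\le3/N,\qquad|\Phi'-s|\le1,\qquad|\Phi''|\le1. \tag{4}
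$$
The model is *regular* if, for all $x$ and $n$, the interval $(n,n+1)$ contains finitely many disjoint regular intervals of total length at least $1-7d/N$. A step from $w$ with example $(x,y)$ is *good* if $w$ lies in a regular interval for $x$ and $|r(w)|\ge N^{-2}$.

**Lemma 6.** *Consider a good step from $w$ with example $z=(x,y)$. Let $n=\lfloor w\rfloor$ and $n'=\lfloor F(w)\rfloor$. Then $m(n')\ge m(n)^2$. If also $|y|\le m(n)$, then $h(n')$ is $h(n)$ followed by an example $\hat z$ with $|\hat z-z|\le1/m(n)$.*

**Proposition 7.** *Let $\Phi$ be regular, and fix $n_0\in\mathbb Z$ and a sequence of examples. Assume either that $\Phi$ is affine on its regular intervals or that $|y_t|\le M^t$ for all $t$. There are open sets $(n_0,n_0+1)=G_0\supseteq G_1\supseteq\cdots$ such that the first $t$ steps are good for $w_0\in G_t$, and*
$$
\lambda\Big(\bigcap_tG_t\Big)\ge1-\frac1{2M}.
$$
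*Moreover, for every Borel set $E\subseteq\mathbb R$,*
$$
\lambda\{w_0\in G_t:w_t\in E\}\le2\sup\big\{\lambda(E\cap(n,n+1)):m(n)\ge M^{t+1}\big\}. \tag{5}
$$

## 3 Smooth Models

We show that the high-probability guarantee survives smoothing, while the almost-sure guarantee does not.

### 3.1 A Real-Analytic Model

Set $\kappa=\exp\big(-(M+w^2)^{40(d+1)}\big)$ and
$$
\varphi(u)=\frac12-\frac1\pi\arctan\frac{\sin\pi u\,\cos\pi u}{\sin^2\pi u+\kappa}\in(0,1).
$$
The dependence of $\varphi$ on $w$ is suppressed. For $u\notin\mathbb Z$, the subtraction formula for the arctangent gives
$$
\varphi(u)=\{u\}+\frac1\pi\arctan\frac{\kappa\cot\pi u}{1+\kappa}. \tag{6}
$$
Define $\tilde m,\tilde N,\tilde c,\tilde s$ by (2), with $n$ and $k_i$ replaced by
$$
\tilde n=w-\varphi(w),\qquad\tilde k_i=v_i-\varphi(v_i),\qquad\text{where }v_i=\tilde Nx_i+\varphi(w).
$$
Finally, let
$$
\widetilde\Phi_a(w,x)=4\tilde m\big(\varphi(a\tilde s)-\tfrac12\big)+\varphi(\tilde N\tilde sw)/\tilde N.
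$$
Since $\tilde m\ge M-\frac18$, this elementary function is real analytic on $\mathbb R^{1+d}$. It uses $O(d)$ operations. The term $\varphi(w)$ in $v_i$ shifts the input grid, so that no fixed input is likely to lie near a grid boundary.

**Theorem 8.** *There is $M_0(d)\ge10d$ such that, for every $M\ge M_0(d)$ and every Borel probability measure $\nu$ on $[0,1]^d$, Theorem 1(i) holds for $\widetilde\Phi_a$ with the $L^2(\nu)$ norm in place of the maximum norm. The constant $a$ is that of Proposition 5 and does not depend on $\nu$.*

In particular, use the rule from the proof of Corollary 2, and let $w_0$ be uniform on $(0,1)$. By Chebyshev's inequality, the condition on the labels fails with probability at most $2\mathbb EY^2/M^2$. Thus $\widetilde\Phi_a(w_t,\cdot)\to f$ in $L^2(\nu)$ with probability at least $1-1/M-2\mathbb EY^2/M^2$.

For $w\in\mathbb R$ and $n=\lfloor w\rfloor$, let $U_w$ be the set of $x\in[0,1]^d$ such that $\langle Nx_i+w\rangle<1/N$ for some $i$.

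**Lemma 9.** *For $M\ge M_0(d)$, the model $\widetilde\Phi_a$ is regular. If $\langle w\rangle\ge1/N$, then $|\widetilde\Phi_a(w,x)|\le3m$ for all $x$, and $|\widetilde\Phi_a(w,x)-A(h(n))(x)|\le1/m$ for $x\notin U_w$.*

*Proof of Theorem 8.* For each $x$, the set of $w\in(n,n+1)$ with $x\in U_w$ has measure at most $2d/N$. Let $E=\{w:\nu(U_w)>m(\lfloor w\rfloor)^{-5}\}$. Fubini's theorem and Markov's inequality give $\lambda(E\cap(n,n+1))\le2dm^{-3}$.

Apply Proposition 7 with $n_0=0$, and remove from $\bigcap_tG_t$ all initial values whose orbit meets $E$. By (5), this removes measure at most
$$
4d\sum_{t\ge0}M^{-3(t+1)}\le\frac1{2M}.
$$
For each remaining initial value, let $n_t=\lfloor w_t\rfloor$. Lemma 6 and induction give $m(n_t)\ge M^{t+1}$ and $h(n_t)=(\hat z_1,\dots,\hat z_t)$, with $|\hat z_i-z_i|\le M^{-i}$. Step $t+1$ is good, so $\langle w_t\rangle\ge1/N$. Lemma 9 now yields, with $m=m(n_t)$,
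$$
\|\widetilde\Phi_a(w_t,\cdot)-A(h(n_t))\|_{L^2(\nu)}^2\le m^{-2}+(4m)^2m^{-5}\le M^{-2t}.\qquad\blacksquare
$$

*Proof of Lemma 9.* Fix $x$ and a point $w$ with $\langle w\rangle\ge1/N$. Put $k_i=\lfloor Nx_i+\{w\}\rfloor$. Then $(n,k)$ is a cell and $|k/N-x|\le1/N$. We treat its numbers $m,N,c,s$ as constants.

For functions $u,v$ of the parameter, write $u\approx v$ if $u-v$ and its first two derivatives at $w$ are at most $s^{C-M}$ in absolute value. Here $C$ depends only on $d$. It increases finitely many times below, and we choose $M_0(d)$ to exceed its final value by at least $2$.

**Step 1: Estimate one smoothing.** We have $m\le(M+w^2)^2$ and $c\le m^{9(d+1)}$. Hence the polynomial $Q=(M+w^2)^{40(d+1)}$ satisfies $Q\ge Mc^2$, and $\kappa=e^{-Q}\le s^{-M}$. Since $M+w^2\le m^2$, the first two derivatives of $Q$ are bounded by $s^C$. Therefore $\kappa\approx0$.

Suppose $u\approx v$, where $v$ is locally affine, $|v'|\le s^2$, and $\langle v\rangle\ge1/N$. Then $|u-v|\le1/(2N)$, so $\{u\}-\{v\}=u-v$ locally. Also, $\cot\pi u$ and its first two derivatives are bounded by $s^C$. Equation (6) gives
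$$
\varphi(u)\approx\{v\}. \tag{7}
$$

**Step 2: Propagate the estimates.** The other operations in the model are sums, products, the reciprocal of $\tilde N$, and $\tilde c\mapsto2^{\tilde c^2}$. Their derivatives up to order three are bounded by $s^C$ within distance $1$ of the exact arguments, so they preserve $\approx$.

Applying (7) to $v=w$ gives $\tilde n\approx n$, $\tilde m\approx m$, and $\tilde N\approx N$. Since $0<\varphi<1$, this already proves $|\widetilde\Phi_a|\le3m$.

Assume now that $x\notin U_w$. Applying (7) to $v=Nx_i+\{w\}$ gives $\tilde k_i\approx k_i$, and hence $\tilde s\approx s$. By Proposition 5(3), we may also apply (7) to the constant $v=as$. It follows that
$$
|\widetilde\Phi_a-g(n,k)|\le3/N.
$$
The Lipschitz bound in Proposition 5(1) then gives $|\widetilde\Phi_a(w,x)-A(h(n))(x)|\le(m+3)/N\le1/m$.

If in addition $\langle Nsw\rangle\ge1/N$, a last application of (7) gives
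$$
\widetilde\Phi_a\approx4m(\{as\}-\tfrac12)+\{Nsw\}/N.
$$
Thus (4) holds at $w$.

**Step 3: Select the regular intervals.** For fixed $x$, the points $w\in(n,n+1)$ with $\langle w\rangle\ge1/N$ and $x\notin U_w$ form at most $d+1$ intervals. Their total length is at least $1-2(d+1)/N$, and $k$ is constant on each.

In each of them, take all complete periods of $\{Nsw\}$ and keep the parts where $\langle Nsw\rangle>1/N$. These parts are regular. The incomplete periods have total length at most $1/N$, and the trimming removes at most $2/N$. The total loss is at most $(2d+5)/N\le7d/N$. $\blacksquare$

### 3.2 An Obstruction to Almost-Sure Success

**Proposition 10.** *Let $\Phi(w,x)$ be $C^2$ in $w\in\mathbb R$ for every $x$. There are a distribution supported on at most two examples and a nondegenerate interval of initial values for which $\inf_t\|\Phi(w_t,\cdot)-f\|_{L^2(\nu)}>0$.*

*Proof.* Suppose first that $\Phi(\cdot,x)$ is monotone for every $x$, and take $x\ne x'$. The curve $w\mapsto(\Phi(w,x),\Phi(w,x'))$ is monotone in both coordinates, so its closure misses some $(y,y')\in\{0,1\}^2$. The uniform distribution on $(x,y)$ and $(x',y')$ has the required property.

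Otherwise, some $\psi=\Phi(\cdot,x)$ is not monotone. After changing the signs of $\psi$ and the label if necessary, there is a compact interval $I$ on which the maximum $\mu$ of $\psi$ exceeds both endpoint values. For small $\varepsilon>0$, let $[p,q]$ be a component of $\{w\in I:\psi(w)\ge\mu-\varepsilon\}$ containing a maximizer. Then $p<q$ and $\psi'(p)\ge0\ge\psi'(q)$. Since $\psi'$ vanishes at all maximizers, compactness gives $\max_{[p,q]}|\psi'|\to0$ as $\varepsilon\to0$.

Take the point mass at $(x,\mu+\varepsilon)$. On $[p,q]$ we have $\varepsilon\le r\le2\varepsilon$, so $F'=1-(\psi')^2+r\psi''>0$ when $\varepsilon$ is small. Also $F(p)\ge p$ and $F(q)\le q$. Hence $F$ maps $[p,q]$ into itself, and the error never falls below $\varepsilon$. $\blacksquare$

## 4 Detailed Proofs of the Main Results

Throughout this section, we take Propositions 5 and 7 and Lemma 6 as given.

### 4.1 Proof of Theorem 1

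Choose $a$ by Proposition 5, and write $n_t=\lfloor w_t\rfloor$.

**Step 1: Describe the linear pieces.** Fix $x$. Each period of the sawtooth in (3) consists of an open rising *piece* of length $(1-1/N)/(Ns)$ and an open falling *piece* of length $1/(N^2s)$. The sawtooth has slopes $s$ and $-(N-1)s$ on them. The corners of the first term of (3) are multiples of $1/(Ns)$, and its slope is at most $2mN$ in absolute value.

Thus $\Phi_a$ is affine on every piece, with $|\Phi_a'|\ge s/2$. For every label $y$, the map $F$ is also affine on every piece, and
$$
|F'|=(\Phi_a')^2-1\ge s^2/5\ge4,\qquad\lambda\big(F(\text{piece})\big)\ge s/(5N^2)\ge4. \tag{8}
$$
If $\langle w\rangle\ge1/N$, then $|\Phi_a(w,x)-g(n,k)|\le2/N$ by Proposition 5(3). The rising pieces inside $[n+\frac1N,n+1-\frac1N]$ are therefore regular. Their total length is at least $1-3/N$, so $\Phi_a$ is regular. Proposition 5(1) also gives
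$$
\|\Phi_a(w,\cdot)-A(h(n))\|_\infty\le\frac{m+2}N\le\frac1m\quad\text{whenever }\langle w\rangle\ge\frac1N. \tag{9}
$$

**Step 2: Prove (i).** Apply Proposition 7 with $n_0=0$, and let $w_0\in\bigcap_tG_t$. Lemma 6 and induction give $m(n_t)\ge M^{t+1}\ge|y_{t+1}|$ and $h(n_t)=(\hat z_1,\dots,\hat z_t)$, with $|\hat z_i-z_i|\le M^{-i}$. Since step $t+1$ is good, (9) applies to $w_t$. This proves (i).

**Step 3: Show that almost every orbit is eventually good.** Fix any data sequence. By (8), only countably many initial values have an orbit that hits an endpoint of a piece. We discard them.

A *cylinder of level $t$* is a nonempty set of initial values obtained by prescribing, for each $0\le i\le t$, the piece for input $x_{i+1}$ that contains $w_i$. It is an interval on which $w_t$ and $w_{t+1}$ are affine functions of $w_0$. By (8), its length is at most $4^{-t}$. Call it *full* if $w_0\mapsto w_t$ maps it onto the whole prescribed piece.

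The image of a level-$t$ cylinder under $w_0\mapsto w_{t+1}$ is an interval. Hence at most two of its subcylinders of level $t+1$ are not full. The points of this cylinder that lie in no full cylinder of levels $t+1,\dots,t+j$ therefore have measure at most $2^j4^{-t-j}$, which tends to zero as $j\to\infty$. There are countably many cylinders, so almost every $w_0$ lies in full cylinders of arbitrarily high level.

Let $\mathcal G$ be the Borel set of initial values for which all but finitely many steps are good. By (8), the map $w_0\mapsto w_{t+1}$ sends a full cylinder $I$ of level $t$ affinely onto an interval of length at least $4$. At least half of this image is covered by intervals $(n,n+1)$ contained in it. Apply the affine case of Proposition 7 to each of these intervals, with the data $z_{t+2},z_{t+3},\dots$. We obtain
$$
\lambda(\mathcal G\cap I)\ge\lambda(I)/4.
$$
Almost every point thus lies in arbitrarily short intervals in which $\mathcal G$ has relative measure at least $1/4$. Such a point cannot be a density point of $\mathbb R\setminus\mathcal G$. By the Lebesgue density theorem, $\lambda(\mathbb R\setminus\mathcal G)=0$.

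**Step 4: Prove (ii).** For $w_0\in\mathcal G$, Lemma 6 gives $m(n_{t+1})\ge m(n_t)^2$ for all large $t$. Choose $\tau$ such that, for all $t\ge\tau$, step $t+1$ is good and $m(n_t)\ge M^{t+1}\ge|y_{t+1}|$. Lemma 6 and (9) give (ii) with $h=h(n_\tau)$. $\blacksquare$

### 4.2 Proofs of Corollaries 2 and 3

A *modification* of a data sequence is a sequence of lists $h_t=(h,\hat z_{\tau+1},\dots,\hat z_t)$, $t\ge\tau$, with $|\hat z_i-z_i|\le M^{-i}$. We will give $M$-bounded rules such that, for almost every data sequence, $A(h_t)$ converges as claimed for every modification. Theorem 1(ii) then gives the claim for almost every $w_0$. Its hypothesis on the labels holds almost surely by the Borel–Cantelli lemma. Since the SGD iterates are jointly Borel in $w_0$ and the data, Fubini's theorem completes the argument.

The rules are standard least squares estimates, the second with the complexity regularization of Barron (1991).

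*Proof of Corollary 2.* Put $B_p=\lfloor p^{1/10}\rfloor$. List all polynomials with rational coefficients as $f_1,f_2,\dots$, inserting copies of zero so that $f_j$ is bounded by $B_j$ and is $B_j$-Lipschitz on the cube. Let $T_p$ denote clipping to $[-B_p,B_p]$. On a list of length $p\ge1$, let $A$ return the first $f_j$, $j\le p$, that minimizes
$$
\frac1p\sum_{i=1}^p\big(f_j(x_i)-T_py_i\big)^2. \tag{10}
$$
On the empty list, let it return zero. This rule is $M$-bounded.

Each summand lies in $[0,4B_p^2]$. For the true sample, Hoeffding's inequality shows that the probability that one of the $p$ averages (10) differs from its mean by more than $p^{-1/10}$ is at most $2p\exp(-p^{2/5}/8)$. Almost surely, this happens for only finitely many $p$.

Fix such a data sequence and a modification, and let $p$ be the length of $h_t$. Apart from a bounded number of entries, $h_t$ is matched with $z_1,\dots,z_p$ with errors at most $M^{-i}$. Each summand is $8B_p^2$-Lipschitz in the example. The modification therefore changes (10) by $O(B_p^2/p)$, uniformly in $j\le p$.

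Let $\bar f_p(x)=\mathbb E[T_pY\mid X=x]$. The mean of (10) equals $\|f_j-\bar f_p\|_{L^2(\nu)}^2$ plus a term independent of $j$. Hence
$$
\|A(h_t)-\bar f_p\|_{L^2(\nu)}^2\le\min_{j\le p}\|f_j-\bar f_p\|_{L^2(\nu)}^2+o(1).
$$
Now $\|\bar f_p-f\|^2_{L^2(\nu)}\le\mathbb E(T_pY-Y)^2\to0$, and the $f_j$ are dense in $L^2(\nu)$. Thus $A(h_t)\to f$. $\blacksquare$

*Proof of Corollary 3.* Let $f_j:[0,1]^d\to[0,1]$ be $j$-Lipschitz functions, to be chosen below. After clipping the labels to $[0,1]$, let $A$ return the first $f_j$ that minimizes
$$
\sum_i(f_j(x_i)-y_i)^2+13\ln j.
$$
On a list of length $p$, comparison with $j=1$ shows that the chosen index is at most $e^{p/13}$. So $A$ is $M$-bounded.

Let $e_j=\|f_j-f\|_{L^2(\nu)}^2$ and $\xi_{ij}=(f_j(x_i)-y_i)^2-(f(x_i)-y_i)^2$. Then $|\xi_{ij}|\le1$, $\mathbb E\xi_{ij}=e_j$, and $\mathbb E\xi_{ij}^2\le4e_j$. Bernstein's inequality gives
$$
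\mathbb P\Big(\Big|\sum_{i\le t}\xi_{ij}-te_j\Big|>\tfrac12te_j+12\ln(jt)\Big)\le\frac2{(jt)^2}.
$$
Almost surely, none of these events occurs once $t$ is large.

A modification changes the sum of squares of $f_j$ by at most
$$
O(1)+\sum_i\min\big(1,\,2(j+1)M^{-i}\big)\le\ln j+O(1),
$$
where $O(1)$ is independent of $j$ and $t$. If $A(h_t)=f_{\hat\jmath}$, comparing the penalized sums gives, for every $j$,
$$
\tfrac12te_{\hat\jmath}-12\ln t\le\tfrac32te_j+12\ln t+26\ln j+O(1).
$$
For large $t$, it follows that
$$
e_{\hat\jmath}\le\inf_j\Big(3e_j+\frac{52\ln(jt)}t\Big). \tag{11}
$$

It remains to choose the $f_j$. Fix a rational $\beta>0$ and positive integers $L,l$. By Kolmogorov and Tikhomirov (1959), the $[0,1]$-valued functions of Hölder-$\beta$ norm at most $L$ have a $2^{-l}$-net in the maximum norm with at most $\exp(C2^{ld/\beta})$ members, where $C=C(\beta,L,d)$.

Replace each member $u$ by $x\mapsto\min_{x'}\big(u(x')+K|x-x'|\big)$. This function takes values in $[0,1]$ and is $K$-Lipschitz. It is within $2^{-l}$ of $u$ for some integer $K=O(2^{l/\min(\beta,1)})$.

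Number the triples $(\beta,L,l)$ injectively by positive integers $i$, with $i=O(l^2)$ for fixed $\beta$ and $L$. Give the $q$-th function for triple $i$ the index $j=2^i(2q+2K+1)$, and set $f_j=0$ at unused indices. Then $f_j$ is $j$-Lipschitz.

For $f$ as in the corollary and every $l$, there is now an index $j$ with $e_j\le4^{1-l}$ and $\ln j=O(2^{ld/\beta})$. Choosing $2^l$ of order $t^{\beta/(2\beta+d)}$ in (11) gives the stated rate. $\blacksquare$

### 4.3 Proof of Theorem 4

A *digit* is an integer $D=\rho\,(3b(x)+1)$ with $\rho\in\{\pm1,\pm3\}$ and $x\in\{0,1\}^d$. Since $3b(x)+1$ is not divisible by $3$, the digit determines $\rho$ and $x$. Associate with it the example $(x,1)$ if $\rho>0$, and $(x,0)$ otherwise.

Every digit satisfies $1\le|D|\le R/2-1$. An integer therefore has at most one expansion $n=\sum_{i=1}^tD_iR^{i-1}$, as one sees by reducing modulo $R$ repeatedly. For $t\ge1$, such an expansion gives
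$$
R^{t-1}<2|n|+1<R^t. \tag{12}
$$
Thus $\lceil\log_R(2|n|+1)\rceil=t$, which also holds for the empty expansion of $0$.

When $n$ has an expansion, let $H(n)$ be the associated list of examples. The index $j$ in the definition of $\Psi_a$ is injective in $(n,x)$. Set the $j$-th binary digit of $a$ equal to $A(H(n))(x)$, and set all other binary digits to zero. Infinitely many are zero, so $\lfloor2^ja\rfloor-2\lfloor2^{j-1}a\rfloor$ is exactly the $j$-th one.

At an integer $n$ with an expansion of length $t$, we now have
$$
\Psi_a(n,x)=\tfrac14+\tfrac12A(H(n))(x),\qquad\Psi_a'(n,x)=4\big(3b(x)+1\big)R^t.
$$
For $y\in\{0,1\}$, the number $\rho=4(y-\Psi_a(n,x))$ belongs to $\{\pm1,\pm3\}$ and is positive exactly when $y=1$. The SGD step adds $\rho(3b(x)+1)R^t$ to $n$, which appends $(x,y)$ to $H(n)$. Induction gives $H(w_t)=(z_1,\dots,z_t)$, and (12) gives the bound on $w_t$. $\blacksquare$

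## 5 Proof of Proposition 7

The *distortion* of a $C^1$ diffeomorphism between intervals is the ratio of the supremum to the infimum of its absolute derivative. We construct $G_t$ as a finite disjoint union of open intervals. Each of them will be mapped by $w_0\mapsto w_t$ diffeomorphically onto some $(n,n+1)$ with $m(n)\ge M^{t+1}$, with distortion at most
$$
\prod_{i=1}^t(1+M^{-8i})\le2.
$$
This property implies (5) by a change of variables on each interval. It holds for $G_0$.

**Step 1: Control one step.** Consider $(n,n+1)$ with $m(n)\ge M^{t+1}$, the example $z_{t+1}$, and a regular interval $J\subseteq(n,n+1)$. Under either hypothesis of the proposition, $|r\Phi''|\le3m$ on $J$. Since $F'=1-(\Phi')^2+r\Phi''$, (4) gives
$$
|F'+s^2|\le2s+2+3m\le3s.
$$
So $F$ is a diffeomorphism on $J$, with $|F'|\ge s^2/2$ and distortion at most $(s+3)/(s-3)\le1+1/N$.

**Step 2: Remove small residuals and incomplete images.** Since $\Phi'\ge s-1$, the subset of $J$ where $|r|\le N^{-2}$ is an interval of length at most $2/(N^2(s-1))$. Removing it leaves at most two open intervals. In each, keep the preimages of those intervals $(n',n'+1)$ that lie entirely in its image under $F$.

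Up to finitely many points, this discards at most four further intervals, each of length at most $2/s^2$. As $\lambda(J)\ge1/(2Ns)$, the fraction of $J$ discarded is at most
$$
2Ns\Big(\frac2{N^2(s-1)}+\frac8{s^2}\Big)\le\frac6N.
$$
Do this for a family of regular intervals as in the definition of a regular model. The part of $(n,n+1)$ that is kept has measure at least $1-13d/N$. The step is good there, and Lemma 6 gives $m(n')\ge m(n)^2\ge M^{t+2}$.

**Step 3: Iterate.** Define $G_{t+1}$ by pulling these parts back to the intervals of $G_t$. Since $N\ge M^{8(t+1)}$ and distortion is submultiplicative, the inductive property holds for $G_{t+1}$. Furthermore,
$$
\sum_{t\ge0}\lambda(G_t\setminus G_{t+1})\le26d\sum_{t\ge0}M^{-8(t+1)}\le\frac1{2M}.\qquad\blacksquare
$$

## 6 Proofs of Proposition 5 and Lemma 6

### 6.1 Proof of Proposition 5

**Step 1: Define the lists.** The sets
$$
S_c=\{n'\in\mathbb Z:2^{c^2-c}<|n'|\le2^{c^2+c}\},\qquad c=1,2,\dots,
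$$
are pairwise disjoint. If $n'\in S_c$ and $c$ belongs to a cell $(n,k)$, then this cell is unique and $|n'|>2^c\ge m(n)^2>|n|$. We may therefore define $h(n')$ by property (2), using induction on $|n'|$. For every other integer, including $0$, let the list be empty.

Each time an example is appended, $m(n')\ge|n'|\ge M\,m(n)$. Hence $m(n)\ge M^{t+1}$ whenever $h(n)$ has length $t$. Property (1) follows because $A$ is $M$-bounded.

**Step 2: Define the constant.** If $c$ belongs to a cell $(n,k)$, let $\theta_c=\frac12+g(n,k)/(4m)$. For other $c\ge1$, let $\theta_c=\frac12$. By property (1), all $\theta_c$ lie in $[\frac14,\frac34]$. Set
$$
a=\sum_{j\ge1}2^{-(j+1)^2}\big\lfloor2^{2j+1}\theta_j\big\rfloor.
$$
The $j$-th term lies between $0$ and $2^{-j^2}-2^{-(j+1)^2}$, so $a\in[0,1]$.

Multiply the series by $s=2^{c^2}$. The terms with $j<c$ become integers. The term with $j=c$ lies in $[\theta_c-2^{-2c-1},\theta_c]$. The remaining terms sum to a number in $[0,2^{-2c-1}]$, by telescoping. Thus
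$$
|\{as\}-\theta_c|\le2^{-2c-1}\le\frac1{4mN},
$$
which proves property (3). $\blacksquare$

### 6.2 Proof of Lemma 6

Let $(n,k)$ be the cell of a regular interval containing $w$, and put $r=r(w)$. By (4),
$$
|n'-rs|\le|w|+1+|r|\le m+|r|. \tag{13}
$$
Since $|r|\ge N^{-2}$, we obtain
$$
|n'|\ge\frac{s-1}{N^2}-m\ge\frac s{2N^2}>2^{-c}s\ge 2^c\ge m^2.
$$
In particular, $m(n')\ge m^2$.

If $|y|\le m$, then $|r|\le3m$ by (4) and Proposition 5(1). Equation (13) gives $|n'|\le3ms+4m\le2^cs$. By Proposition 5(2), the list $h(n')$ is $h(n)$ followed by $(k/N,\hat y)$, where $\hat y=g(n,k)+n'/s$. Finally, $|k/N-x|\le1/N$ and
$$
|\hat y-y|\le|g(n,k)-\Phi(w,x)|+|n'/s-r|\le\frac3N+\frac{4m}s\le\frac1m.\qquad\blacksquare
$$

## 7 Conclusion

In exact arithmetic, SGD does not need a growing number of parameters to be universally consistent. One parameter in a formula of size $O(d)$ suffices, and it also suffices for the optimal Hölder rates. A real-analytic formula achieves consistency with high probability, while Proposition 10 rules out almost-sure success for smooth one-parameter models under a Gaussian initialization.

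Two questions remain. We do not know whether a smooth model with two or more parameters can be universally consistent with probability one. We also do not know the slowest possible growth of a single parameter when the labels are real.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer, 1991.
- S. Drews and M. Kohler. On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. arXiv:2208.14283, 2022.
- L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
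- A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.
- L. Kong and M. Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. *NeurIPS*, 2020.
- G. Lugosi and K. Zeger. Nonparametric estimation via empirical risk minimization. *IEEE Trans. Inform. Theory*, 41, 1995.
- V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.
- S. T. Piantadosi. One parameter is always enough. *AIP Advances*, 8, 2018.
- A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.*, 8, 1957.
- M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.
- Z. Shen, H. Yang, and S. Zhang. Neural network approximation: Three hidden layers are enough. *Neural Networks*, 141, 2021.
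- Z. Shen, H. Yang, and S. Zhang. Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons. *JMLR*, 23, 2022.
- C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5, 1977.
- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.
- P. Tarrès and Y. Yao. Online learning as stochastic approximation of regularization paths. *IEEE Trans. Inform. Theory*, 60, 2014.
- D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.
- D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. *NeurIPS*, 2024. arXiv:2402.17089.
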